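# On the Concavity of the Pivots of a Positive Semidefinite Matrix

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Factor a real positive semidefinite matrix as $X=LDL^T$, with $L$ unit lower triangular and $D$ diagonal. Vanderbei and Benson based a formulation of semidefinite programming on the theorem that the diagonal entries of $D$ are determined by $X$ and are smooth and concave where $X$ is positive definite. We give a short, self-contained proof. Smoothness comes with the construction of the factorization. Uniqueness and concavity, both on the whole closed cone, come from one inequality whose proof is a single line. The argument streamlines the classical variational proof: it needs no formula for the pivots, solves no minimization problem, and treats singular and nonsingular matrices alike.

## 1 Introduction

Consider a real symmetric positive semidefinite $n\times n$ matrix $X$. By a *factorization* of $X$ we always mean an equation

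$$X=LDL^T, \tag{1}$$

where $L$ is lower triangular with ones on its diagonal (*unit lower triangular*) and $D$ is diagonal. The numbers $d_j(X)=D_{jj}$ are the *pivots* of $X$. For symmetric $X$ that is not positive semidefinite, we set $d_j(X)=-\infty$.

Vanderbei and Benson [11] replace the constraint $X\succeq0$ of a semidefinite program by the scalar constraints $d_j(X)\ge0$. Their main theorem justifies this: the pivots are well defined on the semidefinite cone, and on its interior they are concave and of class $C^2$. Their proof of concavity computes a Hessian entry by entry.

Our question is how much of this theorem can be read directly from (1). The answer is all of it, with concavity holding on the boundary too. Section 2 recalls the existing proofs and describes ours. Section 3 contains the complete proof and depends on no other section. In Section 4, we recover the formulas and derivatives that are by-products of the proof in [11], and in Section 5 we compare the arguments.

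The concavity itself goes back to Bergström's inequality [4] for the ratio of a determinant to a principal minor. Bellman [3] proved that inequality by expressing the ratio as a minimum of linear functions. The same principle for Schur complements is developed by Anderson and Trapp [1] and by Li and Mathias [9]. Recent accounts are given by Beard and Welters [2] and by Frank, Klotz, and Lasarow [7]. This variational proof is the simplest earlier one that we know and the closest to ours, and the idea of bounding a pivot by linear functions belongs to it. Derivatives of the pivots were studied by Fletcher [6] and by Raghunathan and Biegler [10]. Our contribution is only a shorter route to known results.

## 2 Characterizations of the Pivots

Each proof of concavity starts from some description of $d_j$. We look at three.

### 2.1 Schur Complement—Hessian or Epigraph

Let $X$ be positive definite, and write its leading $j\times j$ block as $\begin{bmatrix}Z&y\\y^T&x\end{bmatrix}$ with $x$ scalar. Partitioning $L$ and $D$ to match and solving the resulting equations gives

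$$d_j(X)=x-y^TZ^{-1}y. \tag{2}$$

It then remains to prove that $y^TZ^{-1}y$ is convex in $(y,Z)$. In [11], this is done by differentiating twice. Boyd and Vandenberghe [5, Example 3.4] instead use the Schur complement criterion for semidefiniteness to describe the epigraph by a linear matrix inequality.

### 2.2 Constrained Minimum—Completing the Square

The variational proof combines (2) with the identity

$$w^TZw+2y^Tw+x=(w+Z^{-1}y)^TZ(w+Z^{-1}y)+x-y^TZ^{-1}y$$

to obtain

$$d_j(X)=\min\{v^TXv:\ v_j=1,\ v_k=0\text{ for }k>j\}. \tag{3}$$

A minimum of linear functions of $X$ is concave. When $Z$ is singular, one shows that $y$ lies in the range of $Z$ and works with a pseudoinverse (see [2, Lemmas 6, 14, and 18]). The minimum can also be evaluated with a matrix square root and the Cauchy–Schwarz inequality [7, Proposition 2.6 and Corollary 2.8].

### 2.3 Factorization—A Sum of Squares

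We keep (1) as the only description of the pivots. Two facts are visible in it. First, each pivot is at most the corresponding diagonal entry of $X$. Second, replacing $X$ by $MXM^T$, with $M$ unit lower triangular, changes $L$ and leaves $D$ alone. To test concavity at a convex combination, we may therefore assume that the combination is diagonal. Its pivots are then its diagonal entries, and the first fact finishes the proof.

These ingredients are familiar. The first fact is the key step in the Cholesky proof of Hadamard's inequality, and normalizing by a congruence is a standard way to begin the proof of Minkowski's determinant inequality. See [8, Section 7.8] for both inequalities.

## 3 Smoothness, Uniqueness, and Concavity

We write $\mathcal S^n_+$ for the cone of real symmetric positive semidefinite $n\times n$ matrices and $\mathcal S^n_{++}$ for its interior, the positive definite matrices. We use two elementary facts. Products and inverses of unit lower triangular matrices are unit lower triangular. For invertible $M$, the map $X\mapsto MXM^T$ preserves both $\mathcal S^n_+$ and $\mathcal S^n_{++}$.

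The first theorem is ordinary Gaussian elimination. We include its proof for completeness.

**Theorem 1** *Every $X\in\mathcal S^n_+$ has a factorization (1). On $\mathcal S^n_{++}$, the factors can be chosen to be infinitely differentiable functions of $X$.*

**Proof.** We use induction on $n$, the case $n=1$ being trivial. Write

$$X=\begin{bmatrix}a&b^T\\b&C\end{bmatrix},\qquad a\ge0.$$

If $a>0$, put $l=b/a$. If $a=0$, then $2sb_i+C_{ii}\ge0$ for every real $s$ and every $i$, so $b=0$, and we put $l=0$. In both cases, with $X_1=C-a\,ll^T$,

$$X=\begin{bmatrix}1&0\\l&I\end{bmatrix}\begin{bmatrix}a&0\\0&X_1\end{bmatrix}\begin{bmatrix}1&0\\l&I\end{bmatrix}^T.$$

Hence $X_1$ is positive semidefinite. By induction $X_1=L_1D_1L_1^T$, and (1) holds with

$$L=\begin{bmatrix}1&0\\l&L_1\end{bmatrix},\qquad D=\begin{bmatrix}a&0\\0&D_1\end{bmatrix}.$$

On $\mathcal S^n_{++}$ we have $a>0$ and $X_1\in\mathcal S^{n-1}_{++}$. There $a$, $l$, and $X_1$ are infinitely differentiable in $X$, and by induction so are $L_1$ and $D_1$. ∎

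Everything else follows from the next inequality.

**Theorem 2** *Let $X=LDL^T$ be any factorization of $X\in\mathcal S^n_+$. For every unit lower triangular $M$ and every $j$,*

$$(MXM^T)_{jj}\ge D_{jj}.$$

**Proof.** Since $D=L^{-1}XL^{-T}\succeq0$ and $(ML)_{jj}=1$,

$$(MXM^T)_{jj}=\sum_k (ML)_{jk}^2\,D_{kk}\ \ge\ D_{jj}. \qquad ∎$$

**Theorem 3 (Main theorem)** *For every $X\in\mathcal S^n_+$, the pivots $d_j(X)$ are nonnegative and independent of the factorization. Each $d_j$ is infinitely differentiable on $\mathcal S^n_{++}$ and concave on $\mathcal S^n_+$. With the value $-\infty$ off this cone, it is concave on the space of all symmetric matrices.*

**Proof.** Suppose that $X=LDL^T=\tilde L\tilde D\tilde L^T$. Theorem 2 with $M=\tilde L^{-1}$ gives $\tilde D_{jj}\ge D_{jj}\ge0$, and by symmetry $\tilde D=D$. So the pivots are those constructed in Theorem 1, which are infinitely differentiable on $\mathcal S^n_{++}$.

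Now let $X,Y\in\mathcal S^n_+$ and $0<t<1$. Factor $W=tX+(1-t)Y\in\mathcal S^n_+$, and let $M$ be the inverse of its triangular factor. By Theorem 2,

$$d_j(W)=(MWM^T)_{jj}=t\,(MXM^T)_{jj}+(1-t)(MYM^T)_{jj}\ \ge\ t\,d_j(X)+(1-t)\,d_j(Y).$$

If $X$ or $Y$ lies outside the cone, then $t\,d_j(X)+(1-t)\,d_j(Y)=-\infty$ and there is nothing to prove. ∎

**Remark.** The smoothness statement cannot be extended to the closed cone, where even continuity fails. The matrix $\begin{bmatrix}\epsilon^2&\epsilon\\\epsilon&1\end{bmatrix}$ has $d_2=0$ for $\epsilon\ne0$ and $d_2=1$ for $\epsilon=0$. A similar example appears in [7, Example 2.2].

## 4 Recovering the Formulas

The proof of the main theorem is complete. In [11], concavity is formally stated for the expression (2), with $x$ unrestricted, and the proof also supplies the derivatives needed by an interior-point method. We show that neither is lost.

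**Theorem 4** *The function $d(x,y,Z)=x-y^TZ^{-1}y$ is concave on $\mathbb R\times\mathbb R^m\times\mathcal S^m_{++}$.*

**Proof.** Factor $Z=LDL^T$ and put $u=D^{-1}L^{-1}y$. Then $LDu=y$ and $u^TDu=y^TZ^{-1}y$, so

$$\begin{bmatrix}Z&y\\y^T&x\end{bmatrix}=\begin{bmatrix}L&0\\u^T&1\end{bmatrix}\begin{bmatrix}D&0\\0&d(x,y,Z)\end{bmatrix}\begin{bmatrix}L&0\\u^T&1\end{bmatrix}^T. \tag{4}$$

Whenever $d(x,y,Z)\ge0$, the left side is therefore positive semidefinite with last pivot $d(x,y,Z)$.

Take two points and a convex combination of them. Adding a constant to all three $x$-coordinates adds that constant to both sides of the concavity inequality. We may thus assume that $d\ge0$ at all three points, and Theorem 3 applies. ∎

The leading $j\times j$ blocks of $L$ and $D$ in (1) form a factorization of the leading block of $X$. So (4) and uniqueness also give formula (2) for positive definite $X$.

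The sum of squares in Theorem 2 yields the first two derivatives as well (compare [6, 10, 11]).

**Theorem 5** *Let $X=LDL^T\in\mathcal S^n_{++}$, let $H$ be symmetric, and put $G=L^{-1}HL^{-T}$. As $s\to0$,*

$$d_j(X+sH)=d_j(X)+s\,G_{jj}-s^2\sum_{k<j}\frac{G_{jk}^2}{d_k(X)}+O(s^3).$$

**Proof.** For small $s$, the matrix $D+sG$ is positive definite, and Theorem 1 gives a smooth factorization

$$D+sG=P(s)E(s)P(s)^T. \tag{5}$$

The construction there, applied to the diagonal matrix $D$, gives $P(0)=I$ and $E(0)=D$. Multiplying (5) by $L$ on the left and $L^T$ on the right shows that $E_{kk}(s)=d_k(X+sH)$. The $(j,j)$ entry of (5) therefore reads

$$d_j(X)+sG_{jj}=d_j(X+sH)+\sum_{k<j}P_{jk}(s)^2\,d_k(X+sH). \tag{6}$$

Differentiating (5) at $s=0$ gives $G=P'(0)D+E'(0)+DP'(0)^T$, where $P'(0)$ is strictly lower triangular and $E'(0)$ is diagonal. Hence $P_{jk}(s)=sG_{jk}/d_k(X)+O(s^2)$ for $k<j$. Substituting this and $d_k(X+sH)=d_k(X)+O(s)$ into (6) completes the proof. ∎

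## 5 Comparison with Other Proofs

Every proof needs the existence of the factorization, since the pivots are defined by it. The table lists what each argument needs beyond that in order to establish uniqueness and concavity.

| | Hessian [11] | Epigraph [5] | Variational [2, 3, 7, 9] | Section 3 |
|---|---|---|---|---|
| Formula for $d_j$ | (2) | (2) | (2) or a ratio of minors | none |
| Central step | compute and regroup all second partials | prove the Schur complement criterion | evaluate a constrained quadratic minimum | drop nonnegative terms from a sum |
| Singular $X$ | not treated | range condition and pseudoinverse | range condition and pseudoinverse | no change |
| Uniqueness of $D$ for singular $X$ | cited | extend the formula | extend the formula | same inequality |

The relation to the variational proof is close. The $j$-th rows of unit lower triangular matrices are exactly the vectors allowed in (3). Theorem 2, together with equality at $M=L^{-1}$, therefore proves (3) on the whole cone.

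The earlier arguments were written for Schur complements and determinants. To apply them to pivots, one first eliminates $L$ and $D$ to reach a formula such as (2), and then works to reveal a nonnegative quadratic expression hidden in that formula. But (1) already presents the quadratic form of $X$ as a sum of squares, so both steps can be omitted. The inverse of $Z$ disappears with them. The only matrices inverted in Section 3 are unit triangular, and this is why the concavity proof needs no separate case for singular matrices.
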